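# Zeroth-Order Optimization with a Historical Baseline Has a Speed Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

ZoAR (Qiu et al., 2025) reduces the variance of Zeroth-Order Optimization (ZOO) by computing its baseline and gradient estimate from the queries of the last $N$ iterations. This paper determines how far these two techniques can be pushed under SGD updates. A historical baseline must track a value that the algorithm itself keeps moving, and this caps the ratio $a=\eta\|\nabla F\|/\mu$ between step size and smoothing radius, even on linear objectives. For ZoAR with $K$ queries per iteration, the cap is $\Theta(\sqrt{K/N})$, so a longer history is less stable. For one query per iteration, the best cap over all weightings of the buffer is $e^{\Theta(N)}$. If each baseline is fixed before its noisy query is answered, the best ratio at variance inflation $V$ is $\exp((1+o(1))\sqrt{N\log V})$ in the small-radius limit, even for arbitrary nonlinear baselines. We attain the exponential cap with ZoIR (*ZOO with Interpolated Baseline and Query Reuse*). ZoIR also improves the smooth nonconvex complexity of fixed-weight one-query methods from $O(d^{3/2}\epsilon^{-3})$ to $\tilde O(d\epsilon^{-5/2})$.

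## 1 Introduction

ZOO minimizes a function from its values alone, usually through random finite differences (Nesterov & Spokoiny, 2017). Qiu et al. (2025) read the subtracted value in such a difference as a REINFORCE baseline. Their algorithm ZoAR replaces it by an average over a history buffer and reuses every buffered query. They analyze an ideal baseline under normalized steps, and propose both techniques for other update rules, including SGD. Under SGD, however, a baseline error enlarges the next step, which moves the function value and enlarges the next baseline error. Earlier one-query methods control this loop through sufficient conditions for particular filters (Zhang et al., 2022; Chen et al., 2022). To our knowledge, no limit was known that applies to all filters or all baselines. Related work is discussed in Appx. A.

The **first** contribution is the order of the stability threshold of ZoAR itself. With $N\ge3$ iterations of history it is $\Theta(\sqrt{K/N})$, whereas without history there is no threshold (Thm. 3.1).

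The **second** contribution is a pair of lower bounds on improvements. No weighting of $N$ buffered queries is stable beyond $a=C^N$ (Thm. 3.2). Moreover, any baseline that predicts a noisy value before seeing it needs $(1+o(1))\log^2a/\log V$ reused queries to stay within a factor $V$ of the ideal variance. The leading constant is sharp (Thm. 3.3, Cor. 3.4).

The **third** contribution is ZoIR (Sec. 4), which chooses baselines in hindsight and needs only $N=O(\log a)$. It shows that Thm. 3.2 has the right order in the exponent and that hindsight is quadratically more efficient than prediction. Its guarantees, including the nonconvex rate, are in Appx. B.

## 2 Preliminaries

**Problem Setup.** Iteration $t$ observes $y_t=F(\theta_t+\mu u_t)+\xi_t$. Unless stated otherwise, values are exact ($\xi_t=0$) and the directions $u_t$ are i.i.d. $\mathcal N(0,I_d)$. *Spherical* directions are uniform on the sphere of radius $\sqrt d$, with $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $\int_{\mathbb T}$ for the average over the unit circle.

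**Buffer Rules.** A *buffer rule* is a real $N\times N$ matrix $W$ with $W\mathbf 1=0$ and $\operatorname{tr}W=1$. It fills its buffer at the starting point, so $\theta_t=\theta_0$ for $-N<t\le0$, and then runs

$$g_t=\frac1\mu\sum_{i,j=0}^{N-1}W_{ij}\,y_{t-j}\,u_{t-i},\qquad \theta_{t+1}=\theta_t-\eta g_t\quad(t\ge0).\tag{1}$$

The first condition says that adding a constant to $F$ has no effect. The second makes $g_t$ unbiased for the smoothed gradient when $\theta$ is held fixed. ZoAR with $K=1$ is $W=(I-\mathbf 1\mathbf 1^\top/N)/(N-1)$. Residual feedback, $g_t=(y_t-y_{t-1})u_t/\mu$, is another example.

**Speed Limit.** Let $F(\theta)=\langle v,\theta\rangle$ with $\|v\|=G$, and put

$$a=\frac{\eta G}{\mu},\qquad z_t=\frac{\langle v,u_t\rangle}{G},\qquad s_t=\frac{F(\theta_t)-F(\theta_0)}{\mu G}.$$

Then $s_t=0$ for $t\le0$, and (1) gives

$$D_t:=s_{t+1}-s_t=-a\sum_{i,j}W_{ij}\,z_{t-i}\,(s_{t-j}+z_{t-j})\quad(t\ge0).\tag{2}$$

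A method is *stable at $a$* if $\sup_t\mathbb E D_t^2<\infty$. If it is unstable, $\mathbb E\|g_t\|^2$ is unbounded as well. Its *speed limit* $a^\star$ is the supremum of all $a_0$ such that it is stable throughout $(0,a_0]$.

## 3 Speed Limits of Historical Baselines

We treat uniform averaging (Sec. 3.1), arbitrary buffer weights (Sec. 3.2), and nonlinear baselines (Sec. 3.3).

### 3.1 Uniform Averaging

ZoAR with $K$ queries per iteration holds $NK$ pairs $(u,y)$. With $\bar y$ their mean value, it uses $g_t=\frac1{NK-1}\sum\frac{y-\bar y}{\mu}u$. We start it with a full buffer and take SGD steps as in (1). The proof of the following theorem is in Appx. C.1.

**Theorem 3.1 (Speed Limit of ZoAR).** *There is an absolute constant $C$ such that, for all $K\ge1$ and $N\ge3$,*

$$\tfrac1{11}\sqrt{K/N}\ \le\ a^\star\ \le\ C\sqrt{K/N}.$$

**Remark.** For $N=1$ and $K\ge2$, the quantity $-D_t/a$ is the sample variance of $K$ standard normals, so $a^\star=\infty$. The history therefore causes the instability. At a fixed step size, the smoothing radius must grow like $\sqrt N$.

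### 3.2 Arbitrary Buffer Weights

The next theorem bounds what any other weights can achieve (proof in Appx. C.2).

**Theorem 3.2 (Universal Speed Limit).** *There is an absolute constant $C$ such that, for Gaussian or spherical directions, every buffer rule of size $N$ and every $a>C^N$ satisfy*

$$\limsup_{t\to\infty}4^{-t}\,\mathbb E s_t^2=\infty .$$

*In particular, $a^\star\le C^N$.*

**Remark.** The entries of $W$ may have any sign and size, and may be tuned to $a$. Together with Thm. B.1, this gives $\sup_Wa^\star=e^{\Theta(N)}$. Equivalently, as $a\to\infty$, stability at ratio $a$ takes a buffer of length $\Theta(\log a)$.

### 3.3 Generalization to Nonlinear Baselines

The policy optimization view suggests replacing the average by a learned critic. A *predictive scheme* chooses $b_t$ as any measurable function of $y_0,\dots,y_{t-1}$ and the directions. It forms the advantage $A_t=y_t-b_t$, with $A_t=0$ for $t<0$. It then reuses $N$ queries with fixed real weights $q_j$ that sum to one:

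$$\theta_0=0,\qquad\theta_{t+1}=\theta_t-\frac\eta\mu\sum_{j=0}^{N-1}q_jA_{t-j}u_{t-j}.\tag{3}$$

In this subsection $F(\theta)=\langle v,\theta\rangle$ and the $\xi_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The ideal baseline $F(\theta_t)$ gives $\mathbb EA_t^2=\sigma_*^2:=\sigma^2+\mu^2G^2$. This is the numerator of the variance term in Thm. B.5 of Qiu et al. (2025). Define

$$\rho=\frac{\mu^2G^2}{\sigma^2},\qquad\Psi_N(\kappa)=\cosh^{2N}\!\Big(\frac{\operatorname{arsinh}\kappa}{N}\Big).$$

The following two results are proved in Appx. C.3.

**Theorem 3.3 (Variance of Predictive Schemes).**

*(I) Let $v\sim\mathcal N(0,G^2I_d/d)$, $T>N$ and $d\ge16T$. Every predictive scheme satisfies*

$$\frac1T\sum_{t<T}\mathbb EA_t^2\ \ge\ \sigma^2\,\frac{1-e^{-d/32}}{1+\rho/4}\,\Psi_N(a/12)^{1-N/T}.$$

*(II) Let $\kappa>0$, $0<\delta<1/2$ and $a\le\delta^2\kappa/\sqrt{\Psi_N(\kappa)}$. Some predictive scheme with a linear baseline satisfies, for every $d$ and every $v$ with $\|v\|=G$,*

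$$\limsup_{t\to\infty}\mathbb EA_t^2\le\Big(\frac{1+2\delta}{1-2\delta}\Big)^2\Psi_N(\kappa)\,\sigma_*^2 .$$

Define the *variance inflation* as $\limsup_T\limsup_d\frac1{T\sigma_*^2}\sum_{t<T}\mathbb EA_t^2$ under the prior in (I).

**Corollary 3.4 (Sharp Reuse Length).** *Fix $\eta,G,\sigma>0$ and $V>1$, and let $\mu\to0$. The least $N$ for which a predictive scheme has variance inflation at most $V$ is*

$$N=(1+o(1))\,\frac{\log^2(\eta G/\mu)}{\log V}.$$

**Remark.** The lower bound allows a critic with unlimited memory and computation that knows the prior and the update rule. To leading order, such a critic does no better than a linear filter. In contrast, ZoIR has inflation at most $3$ with $N=O(\log(\eta G/\mu))$. Its advantage comes from a feature already present in ZoAR: the baseline of a query may use later values.

## 4 Zeroth-Order Optimization with Interpolated Baseline and Query Reuse

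### 4.1 Algorithm Design

Fix an odd $n\ge1$ and set $N=5n+1$.

**Interpolated Baseline.** With $\nu=(2-x-x^{-1})/4$, let

$$p(x)=\sum_{|k|\le n}p_kx^k=2\sum_{j>n/2}\binom nj\nu^j(1-\nu)^{n-j},\qquad A_i=\sum_{|k|\le n}p_k\,y_{i-k}.$$

This is the classical maximally flat half-band filter (Herrmann, 1971). The baseline $y_i-A_i$ is the value at time $i$ of the polynomial interpolating $y_{i\pm1},y_{i\pm3},\dots,y_{i\pm n}$. For $n=1$ it is $(y_{i-1}+y_{i+1})/2$.

**Query Reuse.** Let $q(x)=\sum_jq_jx^j=((1+x)/2)^{2n}$. ZoIR makes one query per iteration and updates

$$\theta_{t+1}=\theta_t-\frac\eta\mu\sum_{j=0}^{2n}q_j\,A_{t-2n-j}\,u_{t-2n-j}.\tag{4}$$

Since $p_0=1$ and $p(1)=0$ (Lemma C.2), this is a buffer rule of size $N$.

**Advantages.** *(a)* The weights $q$ confine the motion of $\theta_t$ to low frequencies, which $p$ removes. The feedback loop therefore has exponentially small gain. *(b)* Because of the delay in (4), no value in the baseline of query $i$ depends on $u_i$, so hindsight adds no bias. *(c)* The buffer consists of $O(N)$ scalars and random seeds.

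## 5 Conclusion

Under SGD steps, a historical baseline ties the step size to the smoothing radius. With one query per iteration, the attainable ratio is of order $N^{-1/2}$ for uniform averaging and $e^{\Theta(N)}$ for the best buffer weights. Between them lie predictive baselines, which reach $e^{\Theta(\sqrt N)}$ at constant variance inflation.

## A Related Work

**One-Query Gradient Estimation.** Zhang et al. (2022) use the previous value as a baseline. Chen et al. (2022) add first-order high-pass and low-pass filters from extremum seeking, and the idea of pairing two such filters in ZOO is theirs. To reach $\mathbb E\|\nabla F\|^2\le\epsilon^2$ on smooth Lipschitz functions with exact values, these works use $O(d^3\epsilon^{-3})$ and $O(d^{3/2}\epsilon^{-3})$ queries respectively. Qiu et al. (2026) extend averaging and reuse to Hessians. Regression on past queries (Chen & Ren, 2025) and state-dependent exploration (arXiv:2612.16645) lie outside the fixed-weight, fixed-radius model studied here.

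**Stability Thresholds.** Song et al. (2026) characterize the mean-square stability of two-point methods on quadratics. Their thresholds come from curvature, while ours occur at zero curvature. Limits on stabilization under multiplicative noise go back to Athans et al. (1977).

**Techniques.** The use of complex inputs in Appx. C.2 is in the spirit of Herman (1983). Lemma C.1 uses the classical Schur recursion and nonlinear Plancherel identity (see Tao & Thiele, 2012). Appx. C.5 uses virtual iterates as in Mania et al. (2017).

## B Theoretical Analysis

This section states the guarantees of ZoIR. Throughout, $N=5n+1$.

**Theorem B.1 (Exponential Speed Limit).** *Let $F$ be linear with slope of norm $G$, and let the $\xi_t$ be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. If $a\le(3/2)^n/(20N^{3/2})$, then ZoIR is stable and $\limsup_i\mathbb EA_i^2\le3\sigma_*^2$.*

**Remark.** The proof is in Appx. C.4. Other buffer sizes are covered by padding $W$ with zeros.

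**Theorem B.2 (Nonconvex Convergence).** *Let $F$ be $G$-Lipschitz with $L$-Lipschitz gradient, and let $F(\theta_0)-\inf F\le\Delta$. Run ZoIR with exact values and spherical directions, setting $A_i=0$ for $i<0$. If*

$$\eta Ld\le\frac1{128N^2},\qquad\mu\ge8N^3\eta G\sqrt d\,\max\{(2/3)^n,\ \eta Ld\},\tag{5}$$

*then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{4\Delta}{\eta T}+3L^2\mu^2d+\frac{nG^2}{T}.\tag{6}$$

*For $\epsilon\le G$, suitable $\eta$, $\mu$ and $N=O(\log(2G/\epsilon))$ make this at most $\epsilon^2$ with*

$$T=\tilde O\big(dL\Delta\sqrt G\,\epsilon^{-5/2}+G^2\epsilon^{-2}\big).$$

**Remark.** The proof is in Appx. C.5. A logarithmic buffer is necessary for a guarantee of this form and rate. Any buffer rule that is stable on $G$-Lipschitz linear functions has $\eta\le C^N\mu/G$ by Thm. 3.2. The right side of (6) is then at most $\epsilon^2$ only if $T\ge C^{-N}\Delta GL\sqrt d\,\epsilon^{-3}$.

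## C Proofs

### C.1 Proof of Thm. 3.1

**Expansion.** Let $z_{t,l}=\langle v,u_{t,l}\rangle/G$ for $1\le l\le K$, and let $z_t=K^{-1/2}\sum_lz_{t,l}$. Let $Q_t$ be the sample variance of the $NK$ buffered variables $z_{\tau,l}$. It is an average of $\chi_1^2$ variables, so $\|Q_t\|_4\le105^{1/4}<4$. Put

$$\alpha=\frac{a\sqrt K(N-1)}{NK-1}\in\Big[\frac{2a}{3\sqrt K},\frac a{\sqrt K}\Big].$$

With $\bar z_t$ the mean of $z_{t-N+1},\dots,z_t$, the update reads

$$D_t=-aQ_t-\frac{\alpha}{N-1}\sum_{i=0}^{N-1}(z_{t-i}-\bar z_t)s_{t-i}=-aQ_t-\alpha\sum_{j=1}^{N-1}B_{t,j}D_{t-j},$$

where $B_{t,j}=\frac1{N-1}\sum_{i<j}(z_{t-i}-\bar z_t)$ and $D_t=0$ for $t<0$. Unrolling gives $D_t=-a\Phi_t(\alpha)$, where

$$\Phi_t(\alpha)=\sum_{k\ge0}(-\alpha)^kP_{t,k},\qquad P_{t,k}=\sum B_{t_0,j_1}\cdots B_{t_{k-1},j_k}Q_{t_k}.$$

The last sum is over paths $t_0=t$, $t_i=t_{i-1}-j_i\ge0$, with $1\le j_i<N$. Each $P_{t,k}$ is a homogeneous polynomial of degree $k+2$ in the $z_{\tau,l}$.

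**Bound for one path.** Let $e_i$ and $f_i$ be the unit-norm indicator vectors of $(t_i,t_{i-1}]$ and $(t_{i-1}-N,t_{i-1}]$. Then

$$X_i:=\frac{(N-1)B_{t_{i-1},j_i}}{\sqrt{j_i}}=\big\langle e_i-\sqrt{j_i/N}\,f_i,\ z\big\rangle .$$

The $e_i$ are orthonormal. For each time $\tau$, the set $I_\tau$ of indices $i$ with $f_i(\tau)\ne0$ satisfies $\sum_{I_\tau}j_i\le2N$. By Cauchy–Schwarz, for any real vector $c$,

$$\Big\|\sum_ic_i\sqrt{j_i/N}\,f_i\Big\|^2\le\sum_\tau\frac2N\sum_{i\in I_\tau}c_i^2=2\|c\|^2 .$$

So the centered Gaussian vector $X$ has covariance at most $(1+\sqrt2)^2I\preceq6I$. By AM–GM,

$$\mathbb E\prod_iX_i^4\le6^{2k}\,\mathbb E(\chi_k^2/k)^{2k}\le30^{2k}.$$

By Hölder's inequality, the term of one path has $L^2$ norm at most $4\prod_i(11\sqrt{j_i}/N)$. Since $\sum_ij_i\le t$, for every complex $\alpha$ and every $\lambda\ge0$,

$$\|\Phi_t(\alpha)\|_2\le4e^{\lambda t}\sum_{k\ge0}\Big(\frac{11|\alpha|}N\sum_{j=1}^{N-1}\sqrt j\,e^{-\lambda j}\Big)^k.\tag{7}$$

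Taking $\lambda=0$ proves stability for $\alpha<1/(11\sqrt N)$. This gives the lower bound on $a^\star$.

**Stability bounds the coefficients.** Suppose that stability holds for all $\alpha\in(0,\alpha_0]$, where $\alpha_0=M/\sqrt N$ and $M>44$. Set $\lambda=(44\alpha_0/N)^{2/3}=(44M)^{2/3}/N$. Since $\sum_{j\ge1}\sqrt je^{-\lambda j}\le2\lambda^{-3/2}$, (7) shows that the continuous subharmonic functions

$$\varphi_t(\alpha)=t^{-1}\log^+\big(\|\Phi_t(\alpha)\|_2/8\big)$$

take values in $[0,\lambda]$ on $|\alpha|\le\alpha_0$. Flipping the signs of all $z_{\tau,l}$ shows that $\varphi_t$ is even. Hence $\varphi_t\to0$ pointwise on $[-\alpha_0,\alpha_0]$.

In either half-disc, the harmonic measure of the semicircle seen from $\alpha$ is at most $\frac4\pi\arctan(|\alpha|/\alpha_0)$. Dominated convergence therefore gives $\limsup_t\varphi_t(\alpha)\le2\lambda|\alpha|/\alpha_0$.

Let $\alpha_1=22/\sqrt N$. By the Poisson inequality, the maximum of $\varphi_t$ on $|\alpha|=\alpha_1$ is at most three times its mean on $|\alpha|=2\alpha_1$. The upper limit of this maximum is thus at most $12\lambda\alpha_1/\alpha_0$. Cauchy's estimate at $t=kN$ now yields, with $C_1$ absolute,

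$$\limsup_k\|P_{kN,k}\|_2^{1/k}\le\frac{\sqrt N}{22}\exp\big(C_1M^{-1/3}\big).\tag{8}$$

**The coefficients are large.** Let $\zeta=e^{2\pi\mathrm i/N}$, and evaluate the polynomials at $z_{t,l}=K^{-1/2}(\zeta^t+\zeta^{-t})$. Since $N\ge3$, we have $\bar z_t=0$, and $Q_t$ equals the constant $Q=2N/(NK-1)$. Write

$$(\mathcal BD)_t=\sum_jB_{t,j}D_{t-j}=\frac1{N-1}\sum_{i=0}^{N-1}z_{t-i}s_{t-i},$$

where $s$ is any sequence with increments $D$. Let $\omega=N/(N-1)$. Substituting $s_t=t$ and $s_t=\zeta^{\pm t}/(\zeta^{\pm1}-1)$ gives

$$\mathcal B1=\frac{\omega\zeta^t}{1-\zeta^{-1}}+\frac{\omega\zeta^{-t}}{1-\zeta},\qquad\mathcal B\zeta^{\pm t}=\frac{\omega}{\zeta^{\pm1}-1},\qquad\mathcal B^21=-\frac{2\omega^2}{|1-\zeta|^2}.$$

At $t=kN$ the constraint $t_i\ge0$ is inactive. So at this point $|P_{kN,k}|\ge Q\,(N/(\sqrt2\pi))^k$ for even $k$.

Let $P(z)=\langle\mathsf T,z^{\otimes m}\rangle$ with $\mathsf T$ a symmetric tensor. The top Hermite component of $P$ has norm $\sqrt{m!}\,\|\mathsf T\|$, so $\|P\|_2\ge\sqrt{m!}\,|P(z)|/\|z\|^m$ for every $z\neq0$. Here $m=k+2$, and the variables involved have squared norm at most $2mN$. Using $m!\ge(m/e)^m$,

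$$\limsup_k\|P_{kN,k}\|_2^{1/k}\ge\frac{N}{\sqrt2\pi\sqrt{2eN}}>\frac{\sqrt N}{11}.$$

Comparing with (8) gives $M\le(C_1/\log2)^3$, which proves the upper bound. ∎

### C.2 Proof of Thm. 3.2

**From moments to complex inputs.** There is an absolute $C_0\ge1$ such that every polynomial $P$ of degree at most $m$ in at most $m$ of the $z_t$ satisfies

$$\sup_{z_t\in\mathbb C,\ |z_t|\le1}|P(z)|\le C_0^m\|P\|_2 .\tag{9}$$

Indeed, for both direction laws the $z_t$ are independent, with density bounded below on $[-1,1]$ by an absolute constant. So the $L^2$ norm of $P$ under the uniform law on the cube is at most $e^{O(m)}\|P\|_2$. Expand $P$ in products of orthonormal Legendre polynomials. There are at most $4^m$ such products, and each is at most $5^m$ in modulus on the polydisc. This proves (9).

By (2), $s_t$ is a polynomial of degree at most $t+1$ in $t+N-1$ variables. Suppose that $\|s_t\|_2=O(2^t)$. Then (9) gives a constant $M$ with

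$$|s_t(z)|\le M(2C_0)^t\quad\text{for all $t$ and all $z$ in the polydisc.}\tag{10}$$

We show that this forces $a\le(8C_0)^N$.

**Choice of input.** For $|\zeta|=1$, let $c(x)=\sum_jc_jx^j$ with $c_j=\sum_iW_{ij}\zeta^{-i}$. The average of $c(\zeta)$ over $\zeta$ is $\operatorname{tr}W=1$, so $|c(\zeta)|>1/2$ on some arc. Let $j_0$ index the first nonzero column of $W$. Fix $\zeta$ in that arc with $c_{j_0}\ne0$.

Set $z_t=\zeta^t$ for $t\ge1$. Choose $z_{-N+1},\dots,z_0$ in the unit disc so that

$$\sum_{i,j}W_{ij}z_{-i}z_{-j}\ne0,\qquad\ell_t:=\sum_iW_{ij_0}z_{t-i}\ne0\quad\text{for all }t\ge0 .$$

A generic choice works. The quadratic form is nonzero because its trace is one. Each $\ell_t$ either equals $\zeta^tc_{j_0}$ or is a nonconstant affine function of the free variables, and the latter happens only for $t<N$.

**Expansion in the input size.** Run (2) on the input $wz$ with $|w|\le1$, and write $s_t=\sum_{k\ge2}w^ks_t^{(k)}$. Then $s_1^{(2)}\ne0$, and for $k\ge2$,

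$$s^{(k+1)}_{t+1}-s^{(k+1)}_t=-a\sum_{i,j}W_{ij}z_{t-i}s^{(k)}_{t-j}.\tag{11}$$

If $s^{(k)}$ is first nonzero at time $\tau$, then $s^{(k+1)}$ is first nonzero at time $\tau+j_0+1$, with value $-a\ell_{\tau+j_0}s_\tau^{(k)}$. So every $s^{(k)}$ is a nonzero sequence that vanishes for $t<k-1$.

For $k>N$, the right side of (11) therefore involves only times $t\ge N$, where $z_{t-i}=\zeta^{t-i}$. The series $S_k(x)=\sum_ts_t^{(k)}x^t$ then satisfy

$$(1-x)S_{k+1}(x)=-a\,x\,c(\zeta x)\,S_k(\zeta x).\tag{12}$$

**Growth of the geometric mean.** Let $r=1/(4C_0)$. By (10) and Cauchy's estimate in $w$, the $S_k$ are analytic on $|x|<2r$ and bounded on $|x|=r$ uniformly in $k$.

Let $\mathcal M(f)$ be the geometric mean of $|f|$ on $|x|=r$. It is multiplicative, rotation invariant, and positive for nonzero analytic $f$. By Jensen's formula, $\mathcal M(x-x_0)=\max(r,|x_0|)\ge\frac r2|\zeta-x_0|$. Factoring $c$ gives $\mathcal M(c)\ge\frac12(r/2)^{N-1}$, and $\mathcal M(1-x)=1$. So (12) gives

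$$\mathcal M(S_{k+1})\ge a\,(r/2)^N\,\mathcal M(S_k)>0\qquad(k>N).$$

Since the $S_k$ are uniformly bounded, $a\le(2/r)^N=(8C_0)^N$. ∎

### C.3 Proof of Thm. 3.3 and Cor. 3.4

Both bounds rest on one extremal problem.

**Lemma C.1.** *Among real polynomials $\beta$ of degree less than $N$ with $\beta(1)=\kappa$, the minimum of $\exp\int_{\mathbb T}\log(1+|\beta|^2)$ is $\Psi_N(\kappa)$.*

*Proof.* By the Fejér–Riesz theorem, there is a unique polynomial $R$ with $|R|^2=1+|\beta|^2$ on the circle, no zeros in the closed disc, and $R(0)>0$. It is real and has degree less than $N$. The quantity to be minimized equals $R(0)^2$.

By the maximum principle, $|\beta|<|R|$ in the disc. Define $\tau$ by $\tanh\tau=\beta(0)/R(0)$, and set

$$\tilde R=R\cosh\tau-\beta\sinh\tau,\qquad x\tilde\beta=\beta\cosh\tau-R\sinh\tau .$$

Then $\tilde\beta$ is a polynomial of degree less than $N-1$, and $|\tilde R|^2=1+|\tilde\beta|^2$ on the circle. Also, $\tilde R$ has no zeros in the closed disc and $\tilde R(0)=R(0)/\cosh\tau$. So $\tilde R$ is the factor attached to $\tilde\beta$. Since $R(1)>0$, we have $\operatorname{arsinh}\tilde\beta(1)=\operatorname{arsinh}\beta(1)-\tau$.

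After $N$ steps we reach $(\beta,R)=(0,1)$. Hence

$$R(0)=\prod_{j=1}^N\cosh\tau_j,\qquad\operatorname{arsinh}\kappa=\sum_{j=1}^N\tau_j .$$

Convexity of $\log\cosh$ gives the lower bound. Running the steps backward with equal $\tau_j$ attains it. ∎

**Proof of (I).** We may assume that all $\mathbb EA_t^2$ are finite. Condition on the $T\times d$ matrix $U$ of directions. Then $z=Uv/G\sim\mathcal N(0,\Gamma)$ with $\Gamma=UU^\top/d$. The least singular value of $U$ is at least $\sqrt d-\sqrt T-r$ with probability at least $1-e^{-r^2/2}$ (Davidson & Szarek, 2001). So $\Gamma\succeq I/4$ with probability at least $1-e^{-d/32}$. Fix such a $U$; all expectations below are conditional on it.

*Prediction variances.* Let $\Lambda_{ti}=\sum_{0\le j\le t-1-i}q_j$ for $0\le t,i<T$, with $q_j=0$ outside $0\le j<N$. By (3),

$$y/\sigma=Mz+\xi/\sigma,\qquad M=\sqrt\rho\,I-X,\qquad X=a\Lambda\operatorname{diag}(A_i/\sigma).$$

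Row $m_t$ of $M$ is a function of $y_0,\dots,y_{t-1}$. So the posterior of $z$ stays Gaussian, with covariances $\Gamma_0=\Gamma$ and $\Gamma_{t+1}^{-1}=\Gamma_t^{-1}+m_tm_t^\top$. Given the past, $A_t/\sigma$ is Gaussian with variance $V_t=1+m_t^\top\Gamma_tm_t\ge1$. The matrix determinant lemma gives $\prod_tV_t=\det(I+M\Gamma M^\top)$. By AM–GM and Jensen's inequality,

$$\frac1{T\sigma^2}\sum_t\mathbb EA_t^2\ge\exp\Big(\frac1T\,\mathbb E\log\det\big(I+MM^\top/4\big)\Big).\tag{13}$$

Since $MM^\top\succeq XX^\top/2-\rho I$, we also have

$$(1+\rho/4)(I+MM^\top/4)\succeq I+XX^\top/8.\tag{14}$$

*Removing the baseline.* Let $\Lambda_S$ be the submatrix of $\Lambda$ with columns in $S$. Expanding in principal minors,

$$\det(I+XX^\top/8)=\sum_Sw_S\prod_{i\in S}\frac{4A_i^2}{\sigma^2},\qquad w_S=\Big(\frac{a^2}{32}\Big)^{|S|}\det(\Lambda_S^\top\Lambda_S)\ge0 .$$

The weights $w_S$ are deterministic. The modulus of a Gaussian with variance at least one stochastically dominates that of a standard normal. Since $\mathbb E\log\chi_1^2=-1.27\ldots>-\log4$, it follows that $\mathbb E\log(4A_i^2/\sigma^2)\ge0$. Concavity of the logarithm, applied with weights proportional to $w_S$, gives

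$$\mathbb E\log\det(I+XX^\top/8)\ge\log\sum_Sw_S=\log\det(I+a^2\Lambda^\top\Lambda/32).\tag{15}$$

*Removing the weights.* Differencing consecutive rows of $\Lambda$ gives the matrix $J_{ti}=q_{t-1-i}$, so $J^\top J\preceq4\Lambda^\top\Lambda$. The last determinant in (15) is therefore at least $\det(I+(a/12)^2J^\top J)$. This in turn is at least its leading principal minor of order $T-N$, since the Schur complement is at least the identity.

That minor is a Toeplitz determinant with symbol $1+|aq/12|^2$, where $q(x)=\sum q_jx^j$. A Toeplitz determinant of order $m$ with positive continuous symbol $f$ is at least $\exp(m\int_{\mathbb T}\log f)$ (Grenander & Szegő, 1958). By Lemma C.1, the minor is at least $\Psi_N(a/12)^{T-N}$. Combining (13)–(15) and averaging over $U$ proves (I).

**Proof of (II).** Take the extremal pair $(\beta,R)$ of Lemma C.1, and write $\Psi=\Psi_N(\kappa)=R(0)^2$. Define

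$$q=\frac\beta\kappa,\qquad p(x)=\frac{R(0)}{R(x)}\cdot\frac{1-x}{1-(1-\delta)x},\qquad h=\frac{pq}{1-x}.$$

These are analytic in a neighborhood of the closed disc. Since $p_0=1$, the choice $A_t=\sum_{k=0}^tp_ky_{t-k}$ is predictive. On the circle $|R|\ge\max(1,|\beta|)$, so

$$|p|\le(1+\delta)\sqrt\Psi,\qquad a|h|\le a\sqrt\Psi/(\kappa\delta)\le\delta .$$

By (3),

$$A_t=e_t-a\sum_{j<t}h_jA_{t-1-j}z_{t-1-j},\qquad e_t=\sum_{k\le t}p_k(\mu Gz_{t-k}+\xi_{t-k}),$$

and $\|e_t\|_2\le(1+\delta)\sqrt\Psi\,\sigma_*$.

Now $A_t-\mu Gz_t$ is a function of the past and $\xi_t$. So the variables $A_tz_t-\mu G$ are martingale differences, with variance $\mathbb EA_t^2+\mu^2G^2\le2\mathbb EA_t^2$. Hence

$$\|A_t\|_2\le(1+\delta)\sqrt\Psi\,\sigma_*+a\mu G\Big|\sum_{j<t}h_j\Big|+\Big(2a^2\sum_{j<t}h_j^2\|A_{t-1-j}\|_2^2\Big)^{1/2}.$$

Since $2a^2\sum h_j^2\le2\delta^2<1$, the norms $\|A_t\|_2$ are bounded. The middle term tends to $a\mu G|h(1)|\le\delta\sigma_*$. Taking upper limits proves (II). ∎

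**Proof of Cor. 3.4.** As $\mu\to0$, we have $\rho\to0$ and $\ell:=\operatorname{arsinh}(a/12)=\log a+O(1)\to\infty$. By (I), inflation at most $V$ requires

$$2N\log\cosh(\ell/N)\le\log V+o(1).$$

Since $x^{-1}\log\cosh x$ is positive and increasing for $x>0$, this forces $\ell/N\to0$. The left side is then $(1+o(1))\ell^2/N$, which gives the lower bound.

Conversely, fix $1<V_0<V$ and choose $\delta$ with $V_0\big(\frac{1+2\delta}{1-2\delta}\big)^2\le V$. Set $\kappa=a\sqrt{V_0}/\delta^2$ and $N=\lceil\operatorname{arsinh}^2\kappa/\log V_0\rceil$. Then $\Psi_N(\kappa)\le V_0$, because $\cosh x\le e^{x^2/2}$, so (II) applies.

For that scheme, $\mathbb E[A_t^2\mid v]$ is a polynomial in $\|v\|$ whose coefficients do not depend on $d$. Under the prior, $\mathbb E\|v\|^k\to G^k$ for every $k$ as $d\to\infty$. So the inflation is at most $V$. Finally let $V_0\uparrow V$. ∎

The same polynomial argument transfers Thm. B.1 to the prior.

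### C.4 Proof of Thm. B.1

From here on, $p$ and $q$ are those of Sec. 4.1.

**Lemma C.2.** *We have $p(1)=0$, $p_0=1$, $\sum p_k^2\le2$ and $\sum|p_k|\le\sqrt N$. Moreover, $x^np(x)q(x)=(1-x)h(x)$ for a polynomial $h$ of degree less than $4n$ with $\sum|h_j|\le H:=2N^{3/2}(2/3)^n$.*

*Proof.* On the circle, $\nu\in[0,1]$ and $0\le p\le2$. Also $\nu(1)=0$, so $p(1)=0$. Since $\nu(-x)=1-\nu(x)$ and $n$ is odd, $p(x)+p(-x)=2$, so $p_0=1$. Thus $\sum p_k^2=\int_{\mathbb T}p^2\le2\int_{\mathbb T}p=2$, and $\sum|p_k|\le\sqrt{4n+2}\le\sqrt N$.

On the circle, $|q|=(1-\nu)^n$. If $\nu\ge1/2$, then $|pq|\le2\cdot2^{-n}$. If $\nu\le1/2$, then $p\le2^n(\nu(1-\nu))^{n/2}$, so

$$|pq|\le\big(2\nu^{1/2}(1-\nu)^{3/2}\big)^n\le(3/4)^{3n/2}\le(2/3)^n .$$

Each of the $4n$ coefficients $h_j$ is a partial sum of the coefficients of $x^npq$. By Parseval and Cauchy–Schwarz, $|h_j|\le2\sqrt{4n+1}\,(2/3)^n$. ∎

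Let $\gamma_i=A_iu_i/\mu$. With $x$ acting as the backward shift, (4) reads $(1-x)\theta=-\eta x^{2n+1}q(x)\gamma$. Applying $p(x)/(1-x)$ gives, for $i\ge n$,

$$\sum_kp_k\theta_{i-k}=-\eta\sum_jh_j\gamma_{i-n-1-j}.\tag{16}$$

For linear $F$ this yields

$$A_i=e_i-a\sum_jh_jA_{i-n-1-j}\,z_{i-n-1-j},\qquad e_i=\sum_kp_k(\mu Gz_{i-k}+\xi_{i-k}).$$

Here $e_i$ is a centered Gaussian with variance at most $2\sigma_*^2$, and $aH\le1/10$ by hypothesis.

Unroll this recursion, stopping whenever an index falls below $n$. The terms of order $k$ have coefficients of total modulus at most $(aH)^k$. Each contains a product of $k$ *distinct* variables $z_\tau$, which has $L^4$ norm $3^{k/4}$. The remaining factor is either some $e_\tau$ or one of finitely many initial advantages, all of which lie in $L^4$.

Terms of the second kind have $k\ge(i-n)/N$, so their total $L^2$ norm tends to zero as $i\to\infty$. By Hölder's inequality,

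$$\limsup_i\|A_i\|_2\le\sqrt2\,\sigma_*\Big(1+3^{1/4}\sum_{k\ge1}\big(3^{1/4}/10\big)^k\Big)<\sqrt3\,\sigma_* .$$

Multiplying the expansion by $z_i$ adds one more distinct factor, so $\sup_i\|A_iz_i\|_2<\infty$ as well. By (4), this gives stability. ∎

### C.5 Proof of Thm. B.2

Write $\alpha_i=A_i/\mu$, $\gamma_i=\alpha_iu_i$ and $S_i=\sum_{j=1}^N|\alpha_{i-j}|$. Since $\gamma_i=0$ for $i<0$, identity (16) now holds for every $i\ge0$.

**Size of the advantages.** The function $\bar F(\theta)=\mathbb EF(\theta+\mu u)$ is $G$-Lipschitz with $L$-Lipschitz gradient. Let $w_t=(y_t-\bar F(\theta_t))/\mu$, so that $|w_t|\le2G\sqrt d$. The sphere of radius $\sqrt d$ has Poincaré constant $d/(d-1)\le2$. Hence

$$\mathbb Ew_t^2\le\min\big\{2G^2,\ 4\,\mathbb E\|\nabla F(\theta_t)\|^2+4L^2\mu^2d\big\}.\tag{17}$$

The $q_j$ are nonnegative and sum to one. So (4) gives $\|\theta_{i-k}-\theta_i\|\le\eta\sqrt d\,S_i$ for $|k|\le n$. Expanding $\bar F$ to first order at $\theta_i$, and using $p(1)=0$ and (16), we get

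$$|\alpha_i|\le\sum_k|p_k||w_{i-k}|+\frac{\eta G\sqrt d\,H}{\mu}S_i+\frac{\sqrt NL\eta^2d}{2\mu}S_i^2 .$$

Suppose that $|\alpha_j|\le4G\sqrt{Nd}$ for all $j<i$. Then $S_i\le4N^{3/2}G\sqrt d$, and (5) makes each of the last two terms at most $S_i/(4N)$. Therefore

$$|\alpha_i|\le\sum_k|p_k||w_{i-k}|+\frac{S_i}{2N}\le4G\sqrt{Nd}.$$

By induction, this holds for every $i$. Young's convolution inequality, applied to the first of these two inequalities, gives

$$\sum_{i=0}^{T-1}\alpha_i^2\le4N\sum_{t=-n}^{T+n-1}w_t^2.\tag{18}$$

**Unbiasedness.** Let $\mathcal F_i=\sigma(u_t:t<i)$. The step at time $t$ uses values only up to time $t-n$. So $\theta_t$ is $\mathcal F_i$-measurable for all $t\le i+n$. Given $\mathcal F_i$, the values $y_{i-k}$ with $0<|k|\le n$ are therefore independent of $u_i$.

It follows that $\mathbb E[\gamma_i\mid\mathcal F_i]=\mathbb E_u[F(\theta_i+\mu u)u]/\mu$. By the divergence theorem, this is the average of $\nabla F$ over the ball of radius $\mu\sqrt d$ around $\theta_i$ (Flaxman et al., 2005). Hence

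$$\mathbb E\langle\nabla F(\theta_i),\gamma_i\rangle\ge\tfrac12\mathbb E\|\nabla F(\theta_i)\|^2-\tfrac12L^2\mu^2d.\tag{19}$$

**Descent.** Let $\tilde\theta_i=\theta_0-\eta\sum_{j<i}\gamma_j$. By (4), $\|\tilde\theta_i-\theta_i\|\le\eta\sqrt d\,S_i$. Smoothness gives

$$F(\tilde\theta_{i+1})\le F(\tilde\theta_i)-\eta\langle\nabla F(\theta_i),\gamma_i\rangle+L\eta^2d\,\big(S_i|\alpha_i|+\alpha_i^2/2\big).$$

Summed over $0\le i<T$, the last term is at most $2NL\eta^2d\sum\alpha_i^2$. By (18) and (5), this is at most $\frac\eta{16}\sum w_t^2$.

Write $\Sigma=\sum_{i=0}^{T-1}\mathbb E\|\nabla F(\theta_i)\|^2$. We apply (19) and (17), using the bound $2G^2$ for the $2n$ boundary terms, and obtain

$$-\Delta\le-\frac\eta2\Sigma+\frac\eta2TL^2\mu^2d+\frac\eta4\big(\Sigma+TL^2\mu^2d+nG^2\big).$$

Rearranging gives (6).

**Parameters.** Let $n$ be the least positive odd integer with $(3/2)^n\ge(5n+1)\sqrt{G/\epsilon}$, and set

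$$\mu=\frac{\epsilon}{3L\sqrt d},\qquad\eta=\frac{\sqrt{\epsilon/G}}{128N^2Ld}.$$

Then (5) holds. Each term of (6) is at most $\epsilon^2/3$ once $T\ge\max\{12\Delta/(\eta\epsilon^2),\ 3nG^2/\epsilon^2\}$. ∎

## D Limitations

The lower bounds concern SGD steps with fixed reuse weights and a fixed radius. They do not cover normalized updates such as $\mathcal R$-AdaZO, for which Qiu et al. (2025) state their convergence theorem. Nor do they cover methods that hold $\theta$ still for two queries and difference only those values. Such methods have no speed limit and reach $O(d\epsilon^{-2})$, so our results measure the price of taking the baseline from a moving history.

Instability is meant in mean square, the absolute constants are not optimized, and no experiments were run. We do not determine the base of the exponential in $e^{\Theta(N)}$, and we do not show that the rate $\epsilon^{-5/2}$ is optimal among buffer rules.
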